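\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}
\begin{document}

\begin{frontmatter}
\title{Cutting the joint numerical range of quadratic functions into few almost convex pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ consist of $m$ normalized quadratic functions on the unit ball $B$ of $\R^n$. We ask into how many pieces the joint numerical range $G(B)$ must be cut so that every chord of every piece stays within $\eps$ of $G(B)$ in the maximum norm. We prove that $(2m)^{O(\eps^{-8})}$ pieces suffice, whatever the dimension and the Hessians. With $\exp(O(\eps^{-12}\ln^5 2m))$ pieces, the whole convex hull of each piece stays that close. For the functions that describe balls, the worst case of both numbers is $m^{\Theta(\eps^{-2})}$ when $m\ge\eps^{-4}$. A single cubic function can make them exponential in $m$. We deduce a piecewise S-Lemma, and an approximate mixed-integer convex formulation of $G(B)$ with polylogarithmically many binary variables.
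\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $g_i(x)=x^TA_ix-2a_i^Tx+\theta_i$, $i=1,\ldots,m$, be quadratic functions on $\R^n$, with $A_i$ symmetric. We scale them so that $\|A_i\|\le1$ in the operator norm and $\|a_i\|\le1$. Let $B$ be the Euclidean unit ball and $G=(g_1,\ldots,g_m)$. For $0<\eps\le1$, put
$$G(B)_\eps=G(B)+[-\eps,\eps]^m .$$
For a set $D$, let $\conv_rD$ consist of the convex combinations of at most $r$ points of $D$, and let $\conv_\infty D=\conv D$. We study the least number $N=N_r(G,\eps)$ for which
$$G(B)=D_1\cup\cdots\cup D_N,\qquad \conv_r D_j\subset G(B)_\eps\quad(j=1,\ldots,N).$$

The question comes from the work of Nguyen and Nguyen \cite{NN} on the smallest ball enclosing an intersection of balls. Their functions are \emph{spherical}, that is, $A_i=I$. They show that the range is nonconvex exactly when the centers affinely span $\R^n$. For $n+1$ such centers, they recover a separation theorem by passing from the range $D$ to the union of its chords, $D^\bullet=\conv_2D$. This enlarges the range substantially. Can one instead cut the range into a few pieces, on each of which the operation $\bullet$ adds almost nothing? The number $N_2$ measures this. A tolerance is necessary, since their nonconvex range is a paraboloid and contains no segment. A bounded domain then fixes the scale.

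Most work on joint numerical ranges concerns the case where one piece is enough. Dines \cite{Dines}, Brickman \cite{Brickman} and Polyak \cite{Polyak} treat two or three functions, and Beck \cite{Beck} treats spherical functions; see the survey \cite{PT}. For arbitrarily many positive definite forms, Barvinok \cite{Barvinok} bounds the relative entropy distance from the convex hull to the range by an absolute constant. Li and Poon \cite{LP} prove that the joint essential numerical range is convex and consists of star centers of the closed range. For general sets and $\eps=0$, the numbers $N_2$ and $N_\infty$ are the chromatic number of the invisibility graph and the convex covering number, compared by Matou\v{s}ek and Valtr \cite{MV}. We have not seen them studied for joint numerical ranges.

The bounds available from existing results use pieces of diameter $\eps$. A grid gives $(C/\eps)^m$ pieces. Matrix multiplicative weights, as used in \cite{ACHKN}, give $(2m)^{O(\eps^{-2}\ln 2n)}$ pieces, which is superpolynomial already for $n=m$. Small pieces cannot yield a subexponential bound in $m$ alone, because $G(B)$ can be the whole cube $[-1,1]^m$.

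We prove in Theorem \ref{main} that, in every dimension,
$$N_r(G,\eps)\le(2m)^{Cr^4/\eps^8},\qquad N_\infty(G,\eps)\le\exp\big(C\eps^{-12}\ln^52m\big).$$
Here and below $C$ is an absolute constant, which may change from line to line. Theorem \ref{sph} shows that the worst case for spherical functions is $m^{\Theta(\eps^{-2})}$. Thus $N_2$ grows polynomially in $m$, and the degree must tend to infinity as $\eps\to0$. Whether $N_\infty$ is also polynomial for general Hessians is left open.

The proof first replaces each point of the range by an eigenvector of a matrix with few positive eigenvalues, plus a term of small covariance. It then puts two points in the same piece when one random vector imitates both eigenvectors on a suitable family of tests. Several tools are borrowed. Lemma \ref{round} is standard randomized rounding, as in \cite{NRT}. The formula in Lemma \ref{merge} is modelled on the Radon--Nikodym theorem for dominated states of an operator algebra \cite{BR}. Lemmas \ref{tail} and \ref{prob} use Maurey's empirical method \cite{Pisier} (see \cite{BH} for a related use), random product formulas in the spirit of Campbell \cite{Campbell}, and the Gaussian shift argument behind the dual Sudakov inequality \cite{LT}. Coloring by Gaussian vectors appears in \cite{KMS}.

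\section{On convex combinations of rank-one matrices}

We begin with quadratic forms. Let $\A=-\A$ be a finite set of symmetric matrices of norm at most $1$, with $I\in\A$. Fix $0<\eps\le1$ and put
$$\mathcal H=\conv\A,\qquad \|Y\|_\A=\max_{A\in\A}\tr(AY),\qquad L=\ln(2|\A|),\qquad K=L/\eps^2 .$$
Note that $\|\cdot\|_\A$ is a seminorm, $|\tr Y|\le\|Y\|_\A$, and $K\ge L\ge1$.

\begin{lem}\label{round}
If $0\preceq\Sigma\preceq(2/K)I$ and $\|y\|^2+\tr\Sigma\le5$, then some vector $z$ satisfies $\|zz^T-yy^T-\Sigma\|_\A\le13\eps$.
\end{lem}

\begin{proof}
Let $z=y+\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. For $A\in\A$,
$$Z_A:=\tr A(zz^T-yy^T-\Sigma)=\xi^TM\xi-\tr M+2\beta^T\xi,$$
where $M=\Sigma^{1/2}A\Sigma^{1/2}$ and $\beta=\Sigma^{1/2}Ay$. We have $\|M\|\le2/K$ and
$$\|M\|_F^2+\|\beta\|^2\le(2/K)(\tr\Sigma+\|y\|^2)\le10/K.$$
Take $\lambda=L/(8\eps)$. The eigenvalues $\nu_k$ of $M$ satisfy $|2\lambda\nu_k|\le1/2$. In an eigenbasis of $M$,
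$$\ln\E e^{\lambda Z_A}=\sum_k\Big(-\lambda\nu_k-\tfrac12\ln(1-2\lambda\nu_k)+\frac{2\lambda^2\beta_k^2}{1-2\lambda\nu_k}\Big)\le\sum_k(2\lambda^2\nu_k^2+4\lambda^2\beta_k^2)\le\frac{40\lambda^2}K .$$
Hence $\E\max_AZ_A\le L/\lambda+40\lambda/K=13\eps$.
\end{proof}

So a covariance of norm $O(1/K)$ is harmless. The next lemma moves as much of $xx^T$ as possible into such a covariance.

\begin{lem}\label{rigid}
For each $x\in B$ there are $u\in B$, a matrix $0\preceq\Sigma\preceq I/K$, and $H\in\mathcal H$ such that
$$\|xx^T-uu^T-\Sigma\|_\A\le\eps,\qquad Hu=\eps u,$$
and $H$ has at most $2K$ positive eigenvalues, counted with multiplicity.
\end{lem}

\begin{proof}
Let $(u,\Sigma)$ minimize
$$f(u,\Sigma)=\eps\|u\|^2+\|xx^T-uu^T-\Sigma\|_\A$$
over $u\in\R^n$ and $0\preceq\Sigma\preceq I/K$. The minimum exists and is at most $f(x,0)\le\eps$. This gives $u\in B$, the stated error bound, and $\tr\Sigma\le1+\eps\le2$.

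For $H\in\mathcal H$ consider the affine function
$$\phi_H(h,\Sigma')=\eps(\|u\|^2+2u^Th)+\tr H(xx^T-uu^T-uh^T-hu^T-\Sigma'),$$
where $h\in\R^n$ and $0\preceq\Sigma'\preceq I/K$. The function $\phi=\max_H\phi_H$ is convex, $\phi(0,\Sigma)=f(u,\Sigma)$, and $f(u+h,\Sigma')\le\phi(h,\Sigma')+2\|h\|^2$. Therefore $(0,\Sigma)$ minimizes $\phi$: otherwise a short step toward a better point would decrease $f$.

By the minimax theorem, $(0,\Sigma)$ minimizes $\phi_H$ for some $H\in\mathcal H$. Optimality in $h$ gives $Hu=\eps u$. Optimality in $\Sigma'$ says that $\Sigma$ maximizes $\tr(H\Sigma')$. This forces $e^T\Sigma e=1/K$ for every unit eigenvector $e$ of $H$ with a positive eigenvalue. Since $\tr\Sigma\le2$, an orthonormal eigenbasis contains at most $2K$ such vectors.
\end{proof}

Fix a smooth function $\psi_0:\R\to[0,1]$, supported in $[0,2]$, with $\psi_0(1)=1$. Put
$$\psi(s)=\psi_0(s/\eps),\qquad \mathcal R=\conv\{\psi(H):H\in\mathcal H\}.$$
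Every $Q\in\mathcal R$ satisfies $0\preceq Q\preceq I$.

\begin{defi}\label{fit}
A pair $(u,R)\in B\times\mathcal R$ is \emph{rigid} if $Ru=u$ and $\rank R\le2K$. A vector $\gamma\in\R^n$ \emph{fits} this pair with tolerance $\eta$ if
\begin{itemize}
\item[(a)] $\|R(\gamma-u)\|\le\eta$;
\item[(b)] $|(\gamma-u)^TQ(I-Q)^pA(I-Q)^qu|\le\eta(1+p+q)$ for all $Q\in\mathcal R$, $A\in\A$ and integers $p,q\ge0$.
\end{itemize}
\end{defi}

The pair $(u,\psi(H))$ from Lemma \ref{rigid} is rigid. No bound on $\|\gamma\|$ is imposed, so one vector can fit many pairs that are far apart. Such pairs can always be merged, as we now show.

\begin{lem}\label{merge}
Suppose that $\gamma$ fits the rigid pairs $(u_j,R_j)$, $j=1,\ldots,r$, with tolerance $\eta$. Let $X=\sum_j\alpha_ju_ju_j^T$ be a convex combination, and let $0<\sigma\le1$. Then there are a vector $y$ and a matrix $0\preceq\Sigma'\preceq\sigma I$ of rank at most $r$ such that
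$$\|X-yy^T-\Sigma'\|_\A\le2\eta/\sigma^2 .$$
\end{lem}

\begin{proof}
Put $\bar u=\sum_j\alpha_ju_j$, $Q=\sum_j\alpha_jR_j\in\mathcal R$ and $P=I-Q$. Define
$$S=\sigma I+(1-\sigma)Q=I-(1-\sigma)P,\qquad Y=\sigma X+(1-\sigma)\bar u\bar u^T,$$
$$y=\sqrt{1-\sigma}\,S^{-1/2}\bar u,\qquad \Sigma'=\sigma S^{-1/2}XS^{-1/2}.$$
Then $yy^T+\Sigma'=S^{-1/2}YS^{-1/2}$. From $R_j\succeq0$, $R_ju_j=u_j$ and $\|u_j\|\le1$ we get $u_ju_j^T\preceq R_j$. Hence $X\preceq Q\preceq S$, and $\Sigma'$ has the stated properties.

We first estimate $E:=XS-Y=(1-\sigma)(XQ-\bar u\bar u^T)$. Averaging (a) gives $\|Q\gamma-\bar u\|\le\eta$. For $W=P^qAP^p$ with $A\in\A$ we have $\|W\|\le1$ and
$$\tr W(XQ-\bar u\bar u^T)=\sum_j\alpha_j\big[(u_j-\gamma)^TQWu_j+(Q\gamma-\bar u)^TWu_j\big].$$
So (b) yields
\begin{equation}\label{E}
|\tr(AP^pEP^q)|\le2\eta(1+p+q).
\end{equation}

Next we express the error through $E$. Let
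$$h(s)=\sqrt{1-(1-\sigma)s},\qquad \Phi(s,t)=\frac1{h(t)\,(h(s)+h(t))}.$$
The function $1-h$ has nonnegative Taylor coefficients, and $1-h(1)<1$. Expanding both factors of $\Phi$ in geometric series shows that $\Phi(s,t)=\sum_{p,q}c_{pq}s^pt^q$ on $[0,1]^2$, with all $c_{pq}\ge0$. Since $\Phi(s,s)=\frac12\sum_k(1-\sigma)^ks^k$,
\begin{equation}\label{c}
\sum_{p,q}(1+p+q)c_{pq}=\frac12\sum_{k\ge0}(k+1)(1-\sigma)^k=\frac1{2\sigma^2}.
\end{equation}
We claim that
\begin{equation}\label{id}
X-S^{-1/2}YS^{-1/2}=F+F^T,\qquad F=\sum_{p,q}c_{pq}P^pEP^q .
\end{equation}
Work in an orthonormal eigenbasis of $P$, and let $h_k$ be the eigenvalues of $S^{1/2}=h(P)$. Then $E_{kl}=X_{kl}h_l^2-Y_{kl}$, and
$$F_{kl}+F_{lk}=\frac{X_{kl}h_l^2-Y_{kl}}{h_l(h_k+h_l)}+\frac{X_{kl}h_k^2-Y_{kl}}{h_k(h_k+h_l)}=X_{kl}-\frac{Y_{kl}}{h_kh_l}.$$
This proves \eqref{id}. By \eqref{E} and \eqref{c}, $\|F+F^T\|_\A\le2\eta/\sigma^2$.
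\end{proof}

\section{Cutting the range $G(B)$}

We now show that a Gaussian vector fits a given rigid pair with a probability bounded below independently of $n$. For this we write the matrices in (b) as averages of matrices with short descriptions.

\begin{defi}
A family $\mathcal T$ of matrices has an \emph{$(M,\ell)$-sampler} if there are a countable set $\Omega$, positive weights $\pi(\omega)$ of sum at most $1$, and complex matrices $W_\omega$ with the following property. For each $T\in\mathcal T$, some random element $\omega$ of $\Omega$ satisfies
$$\E W_\omega=T,\qquad \E W_\omega^*W_\omega\preceq MI,\qquad \E\ln(1/\pi(\omega))\le\ell .$$
\end{defi}

Only the law of $\omega$ may depend on $T$. Three rules follow directly from the definition.
\begin{itemize}
\item[(S1)] A sampler for $\mathcal T$ also serves for $\conv\mathcal T$, by mixing the laws.
\item[(S2)] Samplers for $\mathcal T_1$ and $\mathcal T_2$ give an $(M_1M_2,\ell_1+\ell_2)$-sampler for the products $T_1T_2$. Use independent samples and product weights.
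\item[(S3)] If $0\preceq T\preceq I$ for all $T\in\mathcal T$, then the matrices $I-T$ have a $(1+M/d,d\ell)$-sampler for every integer $d\ge1$. Indeed, the average $\bar W$ of $d$ independent samples satisfies $\E(I-\bar W)^*(I-\bar W)\preceq(I-T)^2+(M/d)I$.
\end{itemize}

\begin{lem}\label{tail}
Let $\mathcal T$ have an $(M,\ell)$-sampler, let $u\in B$ and $s>0$, and let $\xi$ be standard Gaussian. With probability at least $1-\sqrt2e^{-s}$,
$$|\xi^TTu|\le2\sqrt{M(\ell+s)}\qquad\text{for all }T\in\mathcal T .$$
\end{lem}

\begin{proof}
Put $Z_\omega=|\xi^TW_\omega u|^2/\|W_\omega u\|^2$, or $Z_\omega=0$ if $W_\omega u=0$. In the first case, taking real and imaginary parts writes $Z_\omega$ as a convex combination of two squares of standard normal variables. Hence $\E_\xi e^{Z_\omega/4}\le\sqrt2$. By Markov's inequality, $\sum_\omega\pi(\omega)e^{Z_\omega/4}\le e^s$ with the stated probability. On this event, for every $\omega$,
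$$|\xi^TW_\omega u|\le2\|W_\omega u\|\sqrt{s+\ln(1/\pi(\omega))}.$$
Average over the law attached to $T$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{prob}
There is an absolute constant $C_1\ge3$ with the following property. Let $\eta>0$, let $t=C_1\sqrt K/\eta$, and let $\xi$ be standard Gaussian. Then $\xi/t$ fits any given rigid pair $(u,R)$ with tolerance $\eta$ with probability at least $\frac12e^{-t^2/2}$.
\end{lem}

\begin{proof}
\emph{Step 1: a sampler for $\mathcal R$.} Expand $\psi(s)=\sum_{k\in\mathbb Z}\hat\psi_ke^{\mathrm iks}$ on $[-\pi,\pi]$. Smoothness of $\psi_0$ gives $|\hat\psi_k|\le C\eps(1+\eps|k|)^{-4}$. Together with $\psi(\eps)=1$, this yields
$$1\le\sum_k|\hat\psi_k|\le C,\qquad \sum_kk^2|\hat\psi_k|\le C/\eps^2 .$$
Given $H\in\mathcal H$, draw $k$ with probability $\rho_k$ proportional to $|\hat\psi_k|$. Next draw $J$ from the Poisson law of mean $n_k=1+k^2$. Finally draw independent elements $A^{(1)},\ldots,A^{(J)}$ of $\A$ with mean $H$. For $\omega=(k,J,A^{(1)},\ldots,A^{(J)})$ set
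$$W_\omega=\frac{\hat\psi_k}{\rho_k}\prod_{l=1}^J\Big(I+\frac{\mathrm ik}{n_k}A^{(l)}\Big),\qquad \pi(\omega)=\frac16\,2^{-|k|}(2|\A|)^{-J}.$$
These objects do not depend on $H$, and the weights have sum at most $1$.

Recall that $\E[z^J\mid k]=e^{n_k(z-1)}$. Given $k$, the product therefore has mean $e^{\mathrm ikH}$, so $\E W_\omega=\psi(H)$. Each factor has squared norm at most $1+k^2/n_k^2$. Thus the squared norm of the product has conditional mean at most $e^{k^2/n_k}\le e$. Finally,
$$\E\ln(1/\pi(\omega))\le\ln6+\E|k|+L\,\E(1+k^2)\le CK.$$
By (S1), $\mathcal R$ has an $(M_0,CK)$-sampler for an absolute constant $M_0$.

\emph{Step 2: the tests.} Fix $p,q$ and put $d=1+p+q$. Sample each factor $I-Q$ by (S3) with this $d$. Use the trivial $(1,L)$-sampler for $\A$. By (S2), the matrices $Q(I-Q)^pA(I-Q)^q$ have an $(M_0e^{M_0},Cd^2K)$-sampler.

Apply Lemma \ref{tail} with $s=3d$. The failure probabilities over all $p,q$ have sum at most $\sqrt2\sum_{d\ge1}de^{-3d}<1/4$. Also $\E\|R\xi\|^2\le2K$, so $\|R\xi\|\le3\sqrt K$ with probability at least $3/4$. For a suitable $C_1\ge3$, let $\mathcal C$ be the set of all $z$ satisfying
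$$\|Rz\|\le C_1\sqrt K,\qquad |z^TQ(I-Q)^pA(I-Q)^qu|\le C_1(1+p+q)\sqrt K$$
for all $Q,A,p,q$. It is closed and symmetric, and it has Gaussian measure at least $1/2$.

\emph{Step 3: the shift.} The vector $\xi/t$ fits $(u,R)$ exactly when $\xi\in tu+\mathcal C$. By the symmetry of $\mathcal C$,
$$\Pr(\xi\in tu+\mathcal C)=e^{-t^2\|u\|^2/2}\,\E\big[\cosh(tu^T\xi)\mathbf 1_{\mathcal C}(\xi)\big]\ge\tfrac12e^{-t^2/2}.\qedhere$$
\end{proof}

The lemmas combine to give the result for quadratic forms.

\begin{thm}\label{forms}
Let $r\in\{2,3,\ldots,\infty\}$ and $\sigma=\max\{\eps/r,1/K\}$. The ball $B$ is a union of at most $\exp(CK\eps^{-2}\sigma^{-4})$ sets with the following property. For every convex combination $\sum_j\alpha_jx_jx_j^T$ formed from at most $r$ points of one set, some vector $z$ satisfies
$$\Big\|zz^T-\sum_j\alpha_jx_jx_j^T\Big\|_\A\le17\eps .$$
\end{thm}

\begin{proof}
Divide the cube $[-1,1]^\A$ into at most $(3/\eps)^{|\A|}$ cells of side at most $\eps$. For each cell that meets the image of $B$ under $x\mapsto(x^TAx)_{A\in\A}$, apply Lemma \ref{rigid} to one preimage. This assigns to every $x\in B$ one of at most $(3/\eps)^{|\A|}$ triples $(u,R,\Sigma)$, where $(u,R)$ is rigid and
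\begin{equation}\label{rep}
0\preceq\Sigma\preceq I/K,\qquad\|xx^T-uu^T-\Sigma\|_\A\le2\eps .
\end{equation}

Apply Lemma \ref{prob} with $\eta=\eps\sigma^2/2$, so that $t^2=4C_1^2K\eps^{-2}\sigma^{-4}$. Draw
$$N=1+\big\lceil2e^{t^2/2}|\A|\ln(3/\eps)\big\rceil\le e^{Ct^2}$$
independent copies $\gamma_1,\ldots,\gamma_N$ of $\xi/t$. A fixed pair is fitted by none of them with probability less than $(3/\eps)^{-|\A|}$. We can therefore fix an outcome in which all our pairs are fitted. Let $B_k$ consist of the points whose pair is fitted by $\gamma_k$.

Take at most $r$ points $x_j\in B_k$, with triples $(u_j,R_j,\Sigma_j)$ and weights $\alpha_j$. Put $\bar\Sigma=\sum_j\alpha_j\Sigma_j$. Lemma \ref{merge} and \eqref{rep} give
$$\Big\|\sum_j\alpha_jx_jx_j^T-yy^T-\Sigma'-\bar\Sigma\Big\|_\A\le3\eps .$$
If $\sigma=1/K$, put $\Sigma''=\Sigma'+\bar\Sigma$. Otherwise $\|\Sigma'\|_\A=\tr\Sigma'\le r\sigma=\eps$, and we put $\Sigma''=\bar\Sigma$. In both cases $0\preceq\Sigma''\preceq(2/K)I$, and $yy^T+\Sigma''$ is within $4\eps$ of the given combination. In particular its trace is at most $5$. Lemma \ref{round} finishes the proof.
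\end{proof}

Homogenization now gives our main theorem.

\begin{thm}\label{main}
For all $n$, $m$, $0<\eps\le1$ and every integer $r\ge2$,
$$N_r(G,\eps)\le(2m)^{Cr^4/\eps^8},\qquad N_\infty(G,\eps)\le\exp\big(C\eps^{-12}\ln^52m\big).$$
In particular, $G(B)$ is a union of at most $(2m)^{C/\eps^8}$ sets $D_j$ with $D_j^\bullet\subset G(B)_\eps$.
\end{thm}

\begin{proof}
We may assume $\theta_i=0$. Index the coordinates of $\R^{n+1}$ from $0$ and put
$$\hat x=\frac1{\sqrt2}\begin{pmatrix}1\\x\end{pmatrix},\qquad M_i=\frac12\begin{pmatrix}0&-a_i^T\\-a_i&A_i\end{pmatrix},\qquad \A=\{\pm I,\pm e_0e_0^T,\pm M_1,\ldots,\pm M_m\}.$$
Then $\|\hat x\|\le1$ for $x\in B$, $\|M_i\|\le1$, $\hat x^TM_i\hat x=g_i(x)/4$, and $L\le4\ln2m$. Apply Theorem \ref{forms} with $\eps/340$ in place of $\eps$, and put $\zeta=\eps/20$. The two lower bounds on $\sigma$ give the two stated bounds on the number of sets.

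Consider at most $r$ points $x_j\in B$ whose lifts $\hat x_j$ lie in one set, and a convex combination $w=\sum_j\alpha_jG(x_j)$. There is $z=(z_0,v)/\sqrt2$ with $\|zz^T-\sum_j\alpha_j\hat x_j\hat x_j^T\|_\A\le\zeta$. Changing the sign of $z$ if needed, assume $z_0\ge0$. Testing with $e_0e_0^T$, $I$ and $M_i$ gives
$$|z_0-1|\le|z_0^2-1|\le2\zeta,\qquad \|v\|^2\le1+4\zeta,\qquad |v^TA_iv-2z_0a_i^Tv-w_i|\le4\zeta .$$
Let $y=v/\max\{1,\|v\|\}\in B$. Then $|v^TA_iv-y^TA_iy|\le4\zeta$ and $\|v-y\|\le2\zeta$, so $\|z_0v-y\|\le6\zeta$. Hence $|g_i(y)-w_i|\le20\zeta=\eps$ for all $i$.
\end{proof}

The same bounds hold for the classical joint numerical range of $m$ Hermitian matrices of norm at most $1$, taken over the unit sphere of $\mathbb C^n=\R^{2n}$. Indeed, if the $x_j$ in Theorem \ref{forms} are unit vectors, then $|\|z\|^2-1|\le17\eps$. Normalizing $z$ then at most doubles the error.

The next example shows that degree two is essential.

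\begin{exam}\rm
Index the coordinates of $x$ by $s\in\{-1,1\}^{m-1}$. Let $g_i(x)=\sum_ss_ix_s^2$ for $i<m$, and let $g_m(x)=\sum_sx_s^3$. The derivatives of these functions on $B$ are bounded independently of the dimension, and $G(e_s)=(s,1)$.

The midpoint of two distinct points $(s,1)$ has last coordinate $1$ and some other coordinate $0$. If $y\in B$ and $g_m(y)\ge0.9$, then some $y_s$ is at least $0.9$. This forces $|g_i(y)|\ge0.81-0.19$ for every $i<m$. So the midpoint is not in $G(B)_{0.1}$, and $N_2(G,0.1)\ge2^{m-1}$.
\end{exam}

\section{The case of spherical functions}

For the functions of \cite{NN,Beck} we can determine the order of the exponent. We use the following bound \cite[Lemma 2.2]{Ball}: for a unit vector $e$ and $0\le h<1$, the cap $\{x:e^Tx\ge h\}$ has normalized measure at most $e^{-nh^2/2}$ in the unit sphere of $\R^n$.

\begin{thm}\label{sph}
\begin{itemize}
\item[(i)] If $A_i=I$ for all $i$, then $N_2(G,\eps)\le N_\infty(G,\eps)\le(4m)^{32/\eps^2}$.
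\item[(ii)] If $\eps\le1/8$ and $m\ge\eps^{-4}$, there are $n$ and $G$, with $A_i=I$ for all $i$, such that $N_2(G,\eps)\ge m^{1/(2300\eps^2)}$. This holds even if only the midpoints of chords are required to lie in $G(B)_\eps$.
\end{itemize}
\end{thm}

\begin{proof}
(i) For a convex combination of points $x_j\in B$, put $\bar x=\sum_j\alpha_jx_j$ and $s=\sum_j\alpha_j\|x_j-\bar x\|^2$. Then $\sum_j\alpha_jg_i(x_j)=g_i(\bar x)+s$ and $\|\bar x\|^2+s\le1$. If the points lie in a ball of radius $\varrho$, then $s\le\varrho^2$. For $n=1$ it follows that $\lceil\eps^{-1/2}\rceil$ intervals suffice.

Let $n\ge2$. Apply the cap bound in a hyperplane orthogonal to $\bar x$. It gives a unit vector $e\perp\bar x$ with $|a_i^Te|\le2\sqrt{\ln(4m)/n}$ for all $i$. The point $y=\bar x+\sqrt s\,e$ lies in $B$, and
$$|g_i(y)-g_i(\bar x)-s|=2\sqrt s\,|a_i^Te|\le4\sqrt{s\ln(4m)/n}.$$
So it is enough to cover $B$ by balls of radius $\varrho$, where $\varrho^2=\eps^2n/(16\ln4m)$. If $\varrho\ge1$, one ball suffices. Otherwise we need at most $(3/\varrho)^n\le e^{2n/\varrho^2}=(4m)^{32/\eps^2}$ balls.

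(ii) Put $b=\lfloor1/(64\eps^2)\rfloor$, $d=\lfloor\log_3(m/(2b))\rfloor$ and $n=bd$. We have $b\ge1/(128\eps^2)$ and $m/(2b)\ge32\sqrt m$. Hence $d\ge\log_3\sqrt m$ and $n\ge\ln m/(282\eps^2)$.

Take a maximal $1$-separated subset of the unit sphere of $\R^d$ and add its negatives. This gives at most $2\cdot3^d$ vectors. Place a copy of them in each of the $b$ coordinate blocks of $\R^n$. With repetitions if necessary, we obtain a symmetric family of unit vectors $a_1,\ldots,a_m$. Every $v\in\R^n$ has a block of norm at least $\|v\|/\sqrt b$, so
$$\max_ia_i^Tv\ge\|v\|/(2\sqrt b).$$

Let $g_i(x)=x^Tx-2a_i^Tx$. Suppose that $x,x'$ are unit vectors with $\|x-x'\|\ge1$. Their midpoint $c$ has norm at most $\sqrt3/2$. For every $y$,
$$\Big\|G(y)-\frac{G(x)+G(x')}2\Big\|_\infty\ge\big|\|y\|^2-1\big|+\frac{\|y-c\|}{\sqrt b}\ge\frac{1-\|c\|}{\sqrt b}>\frac1{8\sqrt b}\ge\eps .$$
Thus any two unit vectors mapped into the same piece are at distance less than $1$. All such vectors lie in a cap with $h=1/2$. Covering the sphere therefore needs at least $e^{n/8}\ge m^{1/(2300\eps^2)}$ pieces.
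\end{proof}

\section{Applications to separation and to mixed-integer formulations}

The S-Lemma fails for general systems of quadratic functions. Theorem \ref{main} restores it piece by piece, with pieces that do not depend on the right-hand side.

\begin{cor}[A piecewise S-Lemma]
The ball $B$ is a union of at most $\exp(C\eps^{-12}\ln^52m)$ sets $B_j$ with the following properties.
\begin{itemize}
\item[(i)] If a convex set $\Lambda$ is at distance greater than $\eps$ from $G(B)$ in the maximum norm, then each $G(B_j)$ is strictly separated from $\Lambda$ by a hyperplane.
\item[(ii)] Let $b\in\R^m$, and suppose that the system $g_i(x)\le b_i+\eps$, $i=1,\ldots,m$, has no solution in $B$. Then for each $j$ there is $\mu\in\R^m_+$ with $\sum_i\mu_i(g_i(x)-b_i)>0$ for all $x\in B_j$.
\end{itemize}
\end{cor}

\begin{proof}
Let $B_j=B\cap G^{-1}(D_j)$, where the $D_j$ realize $N_\infty(G,\eps)$. The convex set $\conv D_j\subset G(B)_\eps$ is at positive distance from $\Lambda$, which proves (i). For (ii) take $\Lambda=b-\R^m_+$. Its distance from $G(B)$ exceeds $\eps$ by compactness. A linear functional $\mu$ that is bounded above on $\Lambda$ is nonnegative and has supremum $\mu^Tb$ there.
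\end{proof}

Following the framework of Lubin, Vielma and Zadik \cite{LVZ}, call a convex set $\Gamma\subset\R^m\times\R^k$ an \emph{$\eps$-formulation with $k$ integer variables} if
$$G(B)\subset\{w:(w,z)\in\Gamma\text{ for some }z\in\mathbb Z^k\}\subset G(B)_\eps .$$
Auxiliary continuous variables can be projected out, so they do not affect $k$.

\begin{cor}
Every $G$ has an $\eps$-formulation with at most $C\eps^{-12}\ln^52m$ binary variables. For $\eps\le1/8$ and $m\ge\eps^{-4}$, the worst-case number of integer variables needed for $m$ spherical functions is $\Theta(\eps^{-2}\ln m)$.
\end{cor}

\begin{proof}
Take $k=\lceil\log_2N_\infty(G,\eps)\rceil$ and distinct vectors $z_j\in\{0,1\}^k$. Put $\Gamma=\conv\bigcup_j(D_j\times\{z_j\})$. Vertices of the cube are extreme points, so the nonempty integer fibers of $\Gamma$ are exactly the sets $\conv D_j$. Theorems \ref{main} and \ref{sph}(i) give the upper bounds.

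For the lower bound we use the parity argument of \cite{LVZ}. Choose an integer vector for each point of $G(B)$, and group the points by its class modulo $2$. Midpoints within a group lie in $G(B)_\eps$. Theorem \ref{sph}(ii) gives $2^k\ge m^{1/(2300\eps^2)}$.
\end{proof}

\section{Conclusion and remarks}

At a fixed accuracy, the range of $m$ normalized quadratic functions can be cut into polynomially many pieces whose chords stay near the range. Quasi-polynomially many convex sets approximate it. Neither bound involves the dimension, and both fail when one of the functions is cubic.

The results are structural: we do not claim that the pieces can be computed or described efficiently. For general Hessians, the degree of the polynomial bound on $N_2$ lies between constant multiples of $\eps^{-2}$ and $\eps^{-8}$. For $N_\infty$ we have not obtained a polynomial bound. The loss arises in Lemma \ref{merge}, which must be used with $\sigma=1/K$ to treat long convex combinations. It remains open whether the spherical bound $N_\infty(G,\eps)\le(2m)^{C/\eps^2}$ holds for every quadratic mapping.

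\end{document}
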